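# Convergence Conditions for Ascent Methods When the Curvature Is Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe's convergence condition $\sum\cos^2\theta_n=\infty$ presupposes a bounded Hessian. For any prescribed growth of the Hessian, a condition on lower bounds for the cosines is given which, under the Armijo–Wolfe step rules, forces $f(x_n)\to+\infty$ or $\liminf|\nabla f(x_n)|=0$. The condition is also necessary if the bounds stay away from 1. For polynomials of degree at most $m\ge2$ in two variables, with each step taken to the first stationary point on its ray, $\sum\cos^p\theta_n=\infty$ suffices exactly when $p\ge2$ and $p>m-4-(m-5)/\lceil m/2\rceil$.

Wolfe's note [2] concerns the search for a maximum of $f\in C^2(\mathbb R^d)$ by an infinite sequence of steps $x_{n+1}=x_n+t_ny_n$. Here $t_n>0$, and the unit vector $y_n$ makes an acute angle $\theta_n$ with $\nabla f(x_n)\ne0$. Put $g_n(t)=f(x_n+ty_n)-f(x_n)$, and call $h_n=g_n(t_n)$ the *gain* of the step. We have a *Curry sequence* [3] if $t_n$ is always the first positive zero of $g_n'$. Let us say that a sequence *stalls* if $f(x_n)$ is bounded and $\liminf|\nabla f(x_n)|>0$. Theorem 5 of [2] asserts that a Curry sequence cannot stall if the Hessian $H$ is bounded and $\sum\cos^2\theta_n=\infty$. The hypothesis on $H$ excludes every polynomial of degree above two, and my purpose is to find what happens without it.

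The condition on the angles must change. We shall see that the cubic $z-\frac12u^2v$ has a Curry sequence which stalls although $\cos\theta_n\ge\frac12$ for every even $n$. In the plane,
$$v^3-u^2-(uv^3-u^3+v)^2$$
has one which stalls with $\sum\cos^3\theta_n=\infty$. In both, the iterates zigzag across a ridge that grows sharper with distance from the origin. Travel along the ridge must be paid for out of a finite total gain, and this is what makes positive results possible.

Call $\{x_n\}$ a *Wolfe sequence* if it obeys the Armijo–Wolfe rules [1]: for some $\alpha>0$ and $\beta<1$,
$$h_n\ge\alpha t_ng_n'(0),\qquad g_n'(t_n)\le\beta g_n'(0)\qquad\text{for all }n.\tag{1}$$
Markov's inequality [6] states that a real polynomial of degree at most $m$, whose values on an interval of length $t$ lie in an interval of length $h$, has derivative at most $m^2h/t$ in modulus there. Hence *every Curry sequence of a polynomial of degree $m$ is a Wolfe sequence*, with $\alpha=m^{-2}$ and $\beta=0$.

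Let $A$ be positive and nondecreasing on $[0,\infty)$. Say that $f$ is *of curvature $O(A)$* if $\|H(x)\|\le CA(|x|)$ for some $C$ and all $x$. Given numbers $c_n\in(0,1]$, let *stage* $j$, for $j=0,1,\dots$, consist of the $n$ with
$$2^{-j-1}<\min_{i\le n}c_i\le2^{-j},$$
and let $W_j\in[0,\infty]$ be the sum of $c_n^2$ over that stage. The condition I propose is
$$\sum_j\ \inf_{r\ge0}\left(2^{-j}r+\frac{W_j}{A(r)}\right)=\infty.\tag{2}$$
For constant $A$ it reads $\sum c_n^2=\infty$.

**Theorem 1.** *If $f$ is of curvature $O(A)$, $\{x_n\}$ is a Wolfe sequence with $\cos\theta_n\ge c_n$, and (2) holds, then either $f(x_n)\to+\infty$ or $\liminf|\nabla f(x_n)|=0$.*

**Theorem 2.** *Suppose that $\sup c_n<1$ and that (2) fails.*

(a) *Some bounded $C^\infty$ function of two variables, of curvature $O(A)$, has a stalling sequence with $\cos\theta_n\ge c_n$ which is both a Curry sequence and a Wolfe sequence.*

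(b) *If $A(r)=(1+r)^{m-2}$ for an integer $m\ge2$, the polynomial $z-\frac12u^2v^{m-2}$ has such a sequence.*

*Moreover,* (c) *for every unbounded $A$ and every $c\in(0,1)$, some function of two variables, of curvature $O(A)$, has a stalling Curry sequence with $\cos\theta_n\ge c$ for all $n$.*

Part (c) explains why Theorem 1 needs the first inequality in (1), which Wolfe could do without. For polynomials that inequality is automatic.

**Corollary.** *Let $m\ge2$, $d\ge3$ and $\sup c_n<1$. Stalling is impossible for all Curry sequences with $\cos\theta_n\ge c_n$, on all polynomials of degree at most $m$ in $d$ variables, if and only if*
$$\sum_j\left(2^{-j(m-2)}W_j\right)^{1/(m-1)}=\infty.\tag{3}$$
*For nonincreasing $c_n$ this is equivalent to $\sum_{n\ge1}n^{-1}(nc_n^m)^{1/(m-1)}=\infty$.*

The choice $c_n=\frac12$ for even $n$ and $c_n=2^{-n}$ for odd $n$ makes $W_j$ bounded, and gives the cubic example above. So in three variables no condition $\sum\cos^p\theta_n=\infty$ suffices, even for cubics. The plane is different. Put
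$$p_m=m-4-\frac{m-5}{\lceil m/2\rceil}.$$

**Theorem 3.** *Let $m\ge2$ and $p>0$. The condition $\sum\cos^p\theta_n=\infty$ excludes stalling for all Curry sequences, on all polynomials of degree at most $m$ in two variables, if and only if $p\ge2$ and $p>p_m$.*

We have $p_m<2$ for $m\le6$, after which $p_m$ increases through $\frac52,\frac{13}4,\frac{21}5,5,\dots$. Thus Wolfe's theorem holds without any curvature hypothesis for plane polynomials of degree up to six, and fails in degree seven.

*Proofs.* The symbols $\lesssim$ and $\asymp$ denote inequalities up to constant factors, which may depend on the function and sequence in question but not on the step.

*Proof of Theorem 1.* Suppose the sequence stalls, so that $\sum h_n<\infty$ and $|\nabla f(x_n)|\ge\varepsilon>0$. Let $H_j$ be the total gain in stage $j$. In that stage (1) gives $t_n\le2^{j+1}h_n/(\alpha\varepsilon)$. All steps up to the end of the stage therefore lie in the ball of radius
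$$r_j=|x_0|+\frac2{\alpha\varepsilon}\sum_{i\le j}2^iH_i,$$
and $\sum2^{-j}r_j<\infty$. For $n$ in stage $j$ we also have
$$(1-\beta)\varepsilon c_n\le g_n'(0)-g_n'(t_n)\le CA(r_j)t_n.$$
Hence $h_n\ge\alpha\varepsilon c_nt_n\gtrsim c_n^2/A(r_j)$, and $W_j/A(r_j)\lesssim H_j$. The series (2) converges, a contradiction. ∎

*Proof of Theorem 2.* Consider first $f=z-\varphi(u)$, and call $s=\varphi'(u)$ the *slope* at $(u,z)$. Step from $u$ to $u^*$, of slope $s^*$, changing $z$ by $s^*(u^*-u)$. This is a Curry step if $s^*-\varphi'$ has the sign of $u^*-u$ until $u^*$ is reached. Its gain is $\int_u^{u^*}(s^*-\varphi')$, and
$$\cos\theta=\frac{|s^*-s|}{\sqrt{(1+s^2)(1+s^{*2})}}=|\sin(\arctan s^*-\arctan s)|.\tag{4}$$
On a parabola $\varphi''=a>0$ any $s^*\ne s$ is allowed, the gain is $(s^*-s)^2/(2a)$, and (1) holds with $\alpha=\frac12$, $\beta=0$. Put $\gamma=(\sup c_n)^{1/2}$. We use two maneuvers on a parabola.

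To *mark time*, start with $\frac12\le|s|\le2$. If $c_n/\gamma>\frac1{10}$, take $s^*=-1/s$. Otherwise take $s^*=s\pm5c_n/\gamma$, choosing the sign so that $\frac12\le|s^*|\le2$. In both cases the cosine is at least $c_n/\gamma$ and the gain is $O(c_n^2/a)$.

To *steer* from any slope to any prescribed slope, let $\kappa=\arccos\gamma$ and fix an integer $N\ge2\pi/\kappa$. Modulo $\pi$, the two arctangents can be joined by $N$ equal increments, each within $\kappa/2$ of $\pi/2$. Move each intermediate angle by at most $\kappa/4$, so that it is at least $\kappa/4$ from $\pi/2$ modulo $\pi$. By (4) we obtain $N$ steps with cosines at least $\gamma$. The intermediate slopes lie in $[-B,B]$, where $B=\cot(\kappa/4)>2$.

If $\sum c_n^2<\infty$, we mark time forever on one parabola, which is the one-station case of the constructions below. So assume that $S_n=\sum_{i<n}c_i^2\to\infty$. We need a timetable for moving to sharper parabolas.

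Since (2) fails, every stage is finite, and there are $r_j$ with $\sum(2^{-j}r_j+W_j/A(r_j))<\infty$. Replacing $r_j$ by $3j+\sum_{i\le j}r_i$, we may assume that $r_{j+1}\ge r_j+3$. Define $\rho(\sigma)=r_j$ for $S_n\le\sigma<S_{n+1}$ with $n$ in stage $j$. Then $\int_0^\infty d\sigma/A(\rho(\sigma))<\infty$.

Divide $[0,\infty)$ into half-open intervals of length $M=2N+2$. Call an interval occupied if it contains $S_n$ for some $n$ that opens a stage. In each maximal run of consecutive occupied intervals select every second one, including the last if the run is finite. From each selected interval keep the last opening index. This gives $n_1<n_2<\cdots$ with
$$n_{i+1}-n_i\ge S_{n_{i+1}}-S_{n_i}>M.$$
For every opening index $n$, some $n_i\ge n$ has $S_{n_i}<S_n+2M$. So, with $R_i=\rho(S_{n_i})$, we have $\rho(\sigma-2M)\le R_i$ whenever $2M\le\sigma<S_{n_{i+1}}$. Since the index opening stage $j$ has $c_n\le2^{-j}$, it follows that
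$$\sum_ic_{n_i}R_i<\infty,\qquad\sum_i\frac{1+S_{n_{i+1}}-S_{n_i}}{A(R_i)}<\infty.\tag{5}$$
We are free to discard finitely many of the $n_i$ and renumber.

*Station* $i$ will be a parabola with $a=a_i\asymp A(R_i)$. We start at station 1 with slope 1. For $i\ge2$, step $n_i$ is a *long step* from station $i-1$ to station $i$. On arrival we steer to slope 1, then mark time, and use the last $N$ steps to steer to the slope required for departure. If the arrival and departure slopes are bounded, (5) shows that the total gain at the stations is finite.

For (a), put
$$a_i=A(R_i),\quad U_i=R_i+1,\quad w_i=\frac{2B+1}{a_i},\quad\delta_i=(1+(B+1)^2)c_{n_i}.$$
We may assume $w_i\le\frac12$ and $\sum\delta_i\le1$. Let $P_1=B$ and $P_i=P_{i-1}+\delta_i$, so that $P_i\le B+1$. Station $i$ is the interval $[U_i-w_i,U_i]$, on which we set $\varphi'=P_i+a_i(u-U_i)$. It contains all slopes in $[-B,P_i]$.

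Between stations $i-1$ and $i$ set $\varphi'=P_{i-1}$, except within $w_{i-1}$ of the first and within $w_i$ of the second. There join the pieces by smooth cutoffs, keeping $\varphi'$ uniformly bounded, $\varphi'\le P_{i-1}+\delta_i/2$, and $\varphi''=O(a_{i-1})$ and $O(a_i)$ respectively. (At the first junction the overshoot is made small by narrowing the cutoff, which does not affect the bound on $\varphi''$.) To the left of station 1, join $\varphi'$ to a constant in the same way. Then $f$ is of curvature $O(A)$.

The long step goes from $U_{i-1}$ to $U_i$. It is a Curry step, and its cosine is at least $c_{n_i}$ by (4). Its gain lies between $\frac12\delta_i(U_i-U_{i-1})$ and $\delta_iR_i+O(1/a_{i-1})$. The lower bound gives (1) with $\alpha=\frac12$, and the upper bound is summable. As $|\nabla f|\ge1$, the sequence stalls. Finally, compose $f$ with a bounded smooth function which has two bounded derivatives and is the identity near the values taken along the path. Since $\nabla f$ is bounded, the curvature remains $O(A)$.

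For (c), take $\gamma=c$. Choose $R_i$, at least 3 apart, with $\sum1/A(R_i)<\infty$, and then $\delta_i>0$ with $\sum\delta_i\le1$ and $\sum\delta_iR_i<\infty$. Build $\varphi$ as before. At station $i-1$ steer at once to slope $-1/P_i$, and step from there to $U_i$. This Curry step has cosine 1 and gain at most $\delta_iR_i+O(1/a_{i-1})$.

For (b), put $k=m-2$. Station $i$ is the plane $v=R_i$, with $a_i=R_i^k$. The gradient now has a $v$-component, of modulus $|s|\,k|u|/(2v)$. If $|u|\le B$ and $R_1$ is large, this multiplies the cosines (4) by a factor at least $\gamma$, for which the maneuvers have allowed.

The long step goes from $(u,v)=(0,R_{i-1})$ to $(u_i,R_i)$, and raises $z$ by $G=2c_{n_i}D$, where $D=R_i-R_{i-1}$. By (5) these numbers $G$ are summable, and we may assume $G\le1$. Along the step $f$ increases by $G\tau-\psi(\tau)$, where
$$\psi(\tau)=\tfrac12u_i^2\tau^2(R_{i-1}+\tau D)^k,\qquad0\le\tau\le1.$$
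Choose $u_i>0$ so that $\psi'(1)=G$. Since $\psi'$ is strictly increasing, this is a Curry step with gain at most $G$. Also $a_iu_i^2\le G$, so $u_i\le1$ and
$$\cos\theta=G(u_i^2+D^2+G^2)^{-1/2}\ge c_{n_i}.$$
The arrival slope $a_iu_i$ may be large, but the next step gains only $O(a_iu_i^2+1/a_i)=O(G+1/a_i)$. So the total gain is finite, and the sequence stalls. ∎

*Proof of the Corollary.* A polynomial of degree at most $m$ is of curvature $O((1+r)^{m-2})$. For this $A$, the $j$th term of (2) equals a constant multiple of the $j$th term of (3), up to $O(2^{-j})$. Theorems 1 and 2(b) now give the first assertion.

Let $c_n$ be nonincreasing. If it does not tend to zero, both series diverge. Otherwise let stage $j$ have $N_j$ members, and put $M_j=\sum_{i\le j}N_i$ and $\mu=1/(m-1)$. Then $W_j\asymp4^{-j}N_j$. The series $\sum n^{\mu-1}c_n^{m\mu}$ converges together with $\sum2^{-jm\mu}(M_j^\mu-M_{j-1}^\mu)$, and hence with $\sum2^{-jm\mu}M_j^\mu$. Because $N_j^\mu\le M_j^\mu\le\sum_{i\le j}N_i^\mu$, this converges together with $\sum(2^{-jm}N_j)^\mu$, as required. ∎

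*Proof of Theorem 3: sufficiency.* Let $p\ge2$ and $p>p_m$. These conditions persist when $m$ is lowered, so we may suppose that $f$ has degree exactly $m$. Let a Curry sequence stall, add a constant so that $f(x_n)\uparrow0$, and put $e_n=-f(x_n)$. I shall show that, for some $b\in(0,1]$ and all large $n$,
$$\cos^p\theta_n\lesssim h_ne_n^{b-1}.\tag{6}$$
The right side is at most $\int_{e_{n+1}}^{e_n}\tau^{b-1}d\tau$, so (6) gives $\sum\cos^p\theta_n<\infty$.

Rotate the coordinates and scale $f$ so that the coefficient of $v^m$ is $\pm1$. By Puiseux's theorem [7], for large positive $u$,
$$f(u,v)=\pm\prod_{i=1}^m(v-z_i(u)),$$
where each $z_i=O(u)$ is a convergent complex series in descending fractional powers of $u$. Large negative $u$ is treated by reflection. Write $\operatorname{ord}$ for the leading exponent of such a series. Termwise differentiation gives
$$z_i'=O(1),\qquad z_i''=O(1/u),\qquad|z_i'-z_j'|\lesssim|z_i-z_j|/u.$$

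At a point with $u$ large and $e=|f|\in(0,1]$, label the roots so that $z_1$ is nearest to $v$. Put $\delta=|v-z_1|$ and $\Gamma=e/\delta$. Since $|v-z_i|\asymp\max(\delta,|z_1-z_i|)$,
$$e\asymp\prod_i\max(\delta,|z_1-z_i|).\tag{7}$$
Logarithmic differentiation gives
$$f_v=f\sum_i\frac1{v-z_i},\qquad f_u+z_1'f_v=f\sum_i\frac{z_1'-z_i'}{v-z_i}=O(e/u).$$
At an iterate $|\nabla f|\gtrsim1$. So for large $u$ the quantities $G=|f_v|$ and $\sigma=-f_u/f_v$ satisfy
$$1\lesssim G\le m\Gamma,\qquad\delta\lesssim e,\qquad|\sigma-z_1'|\lesssim\frac e{uG}.\tag{8}$$

The degree enters through the following estimate, whose proof I postpone.

**Lemma.** *There is $b\in(0,1]$ such that $(e/u)^p\Gamma^2\lesssim e^{2b}$ at all points where $u$ is large, $e$ is small, and $G<\Gamma/2$.*

Consider one late step, of length $t$, gain $h$ and cosine $c$. Unstarred letters refer to its beginning and starred letters to its end. By (1),
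$$c\,|\nabla f|\,t\le m^2h.\tag{9}$$
If $t\ge c$, then $c^2\lesssim h$ and (6) holds. So let $t<c$. If $|u|$ is below a fixed bound, the step lies in a fixed compact set, because $|f|\le1$. The Hessian is bounded there, so $t\gtrsim c$ and again $c^2\lesssim h$. We may thus take $u$ large.

The step is tangent to the level curve at its end, so $c\le|\sigma-\sigma^*|$. Let $z_i$ and $z_j$ be the nearest roots at the two ends. Then $|z_i(u)-z_j(u)|\lesssim\delta+\delta^*+t\lesssim e+t$, and hence $|z_i'(u)-z_j'(u^*)|\lesssim(e+t)/u$. With (8) this gives $c\lesssim(e+t)/u$. Since $t<c$ and $u$ is large,
$$c\lesssim e/u.\tag{10}$$
This settles the case $h\ge e/2$. So assume $h<e/2$, in which case $|f|\asymp e$ along the whole step.

The distance to the nearest root is then also constant along the step, up to a bounded factor. Indeed, each $|z_i-z_j|$ varies only by a bounded factor, and the right side of (7) divided by $\delta$ is nondecreasing in $\delta$. So any two points of the step with the same nearest root have comparable $\delta$. The segment is connected and is covered by the $m$ closed sets on which a given root is nearest, which proves the assertion. In particular $\delta^*\asymp\delta$ and $\Gamma^*\asymp\Gamma$.

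Now put
$$\phi(\tau)=f(u^*+\tau,\,v^*+\sigma^*\tau),\qquad T=\min\left(1,\ uG^*/\Gamma,\ \sqrt{u\delta}\right).$$
For $|\tau|\le T$, (8) shows that the $i$th factor of $\phi$ has modulus
$$\lesssim|v^*-z_i(u^*)|+\left(\frac e{uG^*}+\frac{|v^*-z_i(u^*)|}u\right)|\tau|+\frac{\tau^2}u\lesssim|v^*-z_i(u^*)|.$$
Thus $|\phi|\lesssim e$ on $[-T,T]$, and two applications of Markov's inequality give $|\phi''|\lesssim e/T^2$ there. Since $\phi'(0)=0$, we obtain $h\lesssim et^2/T^2$ if $t\le T$. The same is trivially true if $t>T$. By (9), $cG\lesssim\sqrt{he}/T$, and so
$$c^2\lesssim\frac h{G^2}\left(e+\frac{e\Gamma^2}{u^2G^{*2}}+\frac\Gamma u\right).\tag{11}$$

If $G\ge\Gamma/2$ and $G^*\ge\Gamma^*/2$, then (11) gives $c^2\lesssim h$. Otherwise the Lemma applies at one end, and $Z=(e/u)^{p/2}\Gamma\lesssim e^b$. From (10), (11) and $p-1\ge p/2$ we then get
$$c^p\lesssim(e/u)^{p-2}c^2\lesssim h\left(1+\frac{Z^2+Z}e\right)\lesssim he^{b-1}.$$
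This proves (6), granted the Lemma.

*Proof of the Lemma.* Suppose that each $|z_1-z_i|$ were either below $\delta/(4m)$ or above $4m\delta$. Then each term of $\sum_i(v-z_1)/(v-z_i)$ would be within $1/(2m)$ of 1 or of 0. The first term is 1, so we would have $G\ge\Gamma/2$. Hence some root, say $z_2$, has $|z_1-z_2|\asymp\delta$. By (7),
$$\delta\asymp u^{-\lambda},\qquad e\asymp u^{-a},$$
where
$$-\lambda=\operatorname{ord}(z_1-z_2),\qquad-a=\sum_i\max(-\lambda,\operatorname{ord}(z_1-z_i)).$$
Only finitely many pairs $(\lambda,a)$ occur, and $a>0$ because $e$ is small. Since $\Gamma\asymp u^{\lambda-a}$, it is enough to prove
$$2(\lambda-a)<p(1+a).\tag{12}$$
We may assume $\lambda>a$.

Let $\zeta$ be the sum of the terms of $z_1$ with exponent greater than $-\lambda$. Let $q$ be the least common denominator of its exponents, with $q=1$ if $\zeta=0$. Let $\nu\ge2$ be the number of roots with this same truncation $\zeta$.

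Conjugation of the fractional powers of $u$ permutes the roots. So each of the $q$ conjugates of $\zeta$ is the truncation of $\nu$ roots, and $\nu q\le m$. Distinct conjugates differ by $O(u^{1-1/q})$. Therefore
$$-a\le-\nu\lambda+\nu(q-1)(1-1/q)+m-\nu q.\tag{13}$$

Next, $u^af(u,\zeta+Yu^{-\lambda})$ tends, as $u\to\infty$, to a polynomial in $Y$ of degree $\nu$. This polynomial has at least two distinct zeros, coming from $z_1$ and $z_2$. It therefore contains a term $Y^j$ with $j<\nu$. The coefficient of $Y^i$ in $f(u,\zeta+Yu^{-\lambda})$ is $u^{-i\lambda}$ times a Laurent polynomial in $u^{1/q}$. So both $j\lambda-a$ and $\nu\lambda-a$ lie in $q^{-1}\mathbb Z$. If $j=0$, then $a\in q^{-1}\mathbb Z$. Otherwise eliminating $\lambda$ gives $(\nu-j)a\in q^{-1}\mathbb Z$. In either case $(\nu-1)a\ge1/q$, and (13) yields
$$\nu(\lambda-a)\le m-2\nu+(\nu-1)/q.\tag{14}$$

If $\nu\ge3$, then (14) gives
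$$2(\lambda-a)\le\frac{2(m-\nu-1)}\nu\le\tfrac23(m-4)\le\max(2,p_m),$$
and (12) follows.

If $\nu=2$, then $a\ge1/q$ and $2(\lambda-a)\le m-4+1/q$. For $m\le6$ this is less than $2(1+a)$. For $m\ge7$ and $2q<m$ we have $q+1\le\lceil m/2\rceil$, so
$$\frac{2(\lambda-a)}{1+a}\le m-4-\frac{m-5}{q+1}\le p_m<p.$$

There remains the case $\nu=2$, $m=2q\ge8$. If $\zeta$ has no term in $u^{1-1/q}$, we may replace $1-1/q$ by $1-2/q$ in (13). This gives $2(\lambda-a)\le m-6+3/q<m-6+5/q=p_m$, and (12) holds.

Suppose instead that $u^{1-1/q}$ has a coefficient $\omega\ne0$. I show that this is impossible. Remove the common linear term of the roots by a linear substitution in $v$, and give $u$ and $v$ the weights $1$ and $1-1/q$. The leading form of $\pm f$ is then $(v^q-\omega^qu^{q-1})^2$. Extracting the square root term by term in $v$, write $\pm f=P^2-R$. Here $P$ and $R$ are polynomials, $P$ has leading form $v^q-\omega^qu^{q-1}$, and $\deg_vR<q$.

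Since $z_1$ is a simple root, $R\ne0$. Its weight $\rho$ satisfies $0\le\rho<2q-2$. The monomials $u^iv^j$ with $j<q$ have distinct weights. So along $v=z_1$ we have $\operatorname{ord}R=\rho$ and $\operatorname{ord}P=\rho/2$. We also have $\operatorname{ord}P_v=(q-1)^2/q$ and $\operatorname{ord}R_v\le\rho-1+1/q$. Thus $2PP_v$ dominates $R_v$, and
$$\operatorname{ord}f_v(u,z_1)=\rho/2+(q-1)^2/q.$$
The factorization of $f$, on the other hand, gives
$$\operatorname{ord}f_v(u,z_1)=-\lambda+2(q-1)^2/q,\qquad-a=-2\lambda+2(q-1)^2/q.$$
Hence $\rho=-a<0$, a contradiction. ∎

*Proof of Theorem 3: necessity.* For $p<2$, mark time on $z-\frac12u^2$ with $c_n=\frac12(n+1)^{-1/p}$. It remains to construct, for each $m\ge7$, a stalling Curry sequence with $\sum\cos^{p_m}\theta_n=\infty$.

Put $q=\lceil m/2\rceil-1\ge3$, and again give $u$ and $v$ the weights $1$ and $1-1/q$. We need a real polynomial of degree $m$ of the form
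$$f=-u^{m-2q}P^2+Q,\tag{15}$$
where $P$ and $Q$ are polynomials in $u$, $1/u$ and $v$, with leading forms $v^q-u^{q-1}$ and $-v/u$.

For $m=2q+2$ take
$$P=v^q-u^{q-1}+\frac vu-\frac1{2u^2},\qquad Q=-\frac vu+\frac1{4u^2}.$$
Then $f=v^q-u^{q-1}-(uv^q-u^q+v)^2$.

For $m=2q+1$ let $\Pi(T)=\sum_{i=0}^q\binom{1/2}iT^{q-i}$. Then $\Pi^2=T^{2q}+T^{2q-1}+E(T)$ with $\deg E<q$, and $\Pi(0)\ne0$. With $\xi=1/(2\Pi(0))$, take
$$P=u^{-q}\Pi(uv)-u^{q-2}(u+\xi v),\qquad Q=-\frac vu+u^{1-2q}E(uv).$$
The second term of $Q$ has weight at most $-2+1/q$, which is less than the weight $-1/q$ of the first. Expansion gives
$$-f=uv^{2q}+v^{2q-1}-2\Pi(uv)-2\xi v\,\frac{\Pi(uv)-\Pi(0)}u+u^{2q-3}(u+\xi v)^2,$$
which is a polynomial of degree $m$.

In both cases $P=0$ has a simple real Puiseux root $\zeta(u)\sim u^{1-1/q}$. Write $f(u,\zeta(u)+w)=\sum_jF_j(u)w^j$, and put $k=m-4+2/q>3$. By (15),
$$F_0\sim-u^{-1/q},\qquad F_1=O(1/u),\qquad F_2\sim-q^2u^k,\qquad F_j=O(u^k)\quad(j\ge3).$$
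For large $U$ put $K=-F_2(U)$, $\eta=F_0'(U)\asymp U^{-1-1/q}$, and $L=1/(K\eta)$. Then $L\to0$ as $U\to\infty$. Introduce affine coordinates by
$$u=U+LX,\qquad v=\zeta(U)+\zeta'(U)LX+Y/K.$$
Since $KL^2\zeta''=O(L)$, we have $Kw=Y+o(1)$ for bounded $X$ and $Y$. Consequently
$$K\,(f-F_0(U))\longrightarrow X-Y^2\qquad(U\to\infty)\tag{16}$$
locally uniformly. These are polynomials of bounded degree, so their derivatives converge as well.

Start at $(0,Y)$ with $\frac12\le|Y|\le2$, and aim at $(X^*,-\operatorname{sgn}Y)$ with $2\le X^*\le7$. Parametrize the segment by $[0,1]$. Along it the limit function has second derivative $-2(|Y|+1)^2$, and its derivative at the end is $X^*-2|Y|-2$. The latter is at most $-1$ for $X^*=2$ and at least $1$ for $X^*=7$. So for all large $U$, uniformly in $Y$, some $X^*\in[2,7]$ gives a Curry step of $f$. The initial derivative of $Kf$ along this step is $\asymp1$.

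In the coordinates belonging to $U+LX^*$, the new point is $(0,\pm1+o(1))$. The construction can therefore be repeated indefinitely. The abscissas $u_n$ tend to infinity, since $L$ is bounded below on bounded ranges of $U$.

At the iterates $f\to0$. By (16), $f_v=-2Y+o(1)$ and $f_u+\zeta'f_v\sim\eta$, so $|\nabla f|\asymp1$. The sequence thus stalls. Each step has length $\asymp L$, so $\cos\theta_n\asymp1/(KL)=\eta$. Finally $(1+1/q)p_m=k-1/q$, whence
$$\cos^{p_m}\theta_n\asymp u_n^{1/q-k}\asymp\frac{u_{n+1}-u_n}{u_n}.$$
The sum of the last expression diverges. ∎

The closest earlier results are Theorem 5 of [2] and Zoutendijk's theorem [4]. The standard form of the latter [5, Theorem 3.2] treats Wolfe sequences when the gradient is Lipschitz near the initial level set, and its one-step estimate is the one used for Theorem 1. Lyubich and Maistrovskii [8] developed the corresponding theory for convex functionals. Bounding the length of a path by means of an angle condition and sufficient increase is also an old device; see Absil, Mahony and Andrews [9]. Temlyakov [10] gave conditions of a related kind on the weakness parameters of greedy algorithms.

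Recent work on unbounded curvature has taken other courses. Li and his coauthors [11] bound the Hessian by a function of the gradient, which excludes the ridges used here. Patel and Berahas [12] and Varner and Patel [13] assume only a locally Lipschitz gradient, and construct divergent runs of methods that do not test function values. I know of no earlier sharp angle condition for a growing Hessian or for polynomials.

The algebraic tools in Theorem 3 are classical. Grouping Puiseux roots by their order of contact goes back to Kuo and Lu [14], and has been applied to the gradient at infinity by Płoski [15] and by Chądzyński and Krasiński [16]. The polynomial $P$ in the Lemma is an approximate root in the sense of Abhyankar and Moh [17], and the last case there is akin to Moh's theorem on pencils with one place at infinity [18]. Two limitations should be noted: the necessity of (2) has been proved only for $\sup c_n<1$, and the sufficiency in Theorem 3 uses the exactness of Curry's step.
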